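# A short proof of consistency of stochastic dominance and mean–semideviation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogryczak and Ruszczyński proved that, for outcomes with finite $k$th moments, $k\ge1$, stochastic dominance of degree $k+1$ orders the means and also the differences between the mean and the $k$th central semideviation. The second inequality is strict if the first one is. We prove this theorem in two steps: a comparison of two derivatives at zero, and one use of the triangle inequality. The proof distinguishes no cases and quotes no result on stochastic dominance. A graphical variant avoids even the triangle inequality.

**Key words.** decisions under risk – stochastic dominance – mean–risk models – semideviations

## 1. Introduction

A choice between two uncertain outcomes can be justified by stochastic dominance, which requires infinitely many inequalities. It can also be made by a mean–risk model, which assigns one number to each outcome. It is important to know when the second method respects the first.

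Let $\mathcal L_k$, $k\ge 1$, be the space of real random variables with finite norm $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. Write $u_+=\max(0,u)$ and $u_+^k=(u_+)^k$. The *mean* and the $k$th *central semideviation* of $X\in\mathcal L_k$ are

$$\mu_X=\mathbb EX,\qquad \bar\delta_X^{(k)}=\|(\mu_X-X)_+\|_k .$$

Ogryczak and Ruszczyński [8] related the first two semideviations to second degree dominance, and Gotoh and Konno [4] studied the third degree. The general result is [9, Theorem 1]: on $\mathcal L_k$, dominance of degree $k+1$ orders both $\mu$ and $\mu-\bar\delta^{(k)}$, the latter strictly if the means differ.

Two arguments appear in [9]. The first quotes the inequality for means and then estimates an integral of an iterated distribution function. It uses three auxiliary results, based on the inequalities of Minkowski and Hölder, and separates several cases. The second, in [9, Sect. 4], is the simplest proof of the full statement that we know in the literature. It rests on four properties of the function $\eta\mapsto\|(\eta-X)_+\|_k$: convexity, differentiability, a bound on the derivative obtained from Hölder's inequality, and an asymptote obtained from a binomial expansion and Jensen's inequality. The case $k=1$ is treated apart.

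The inequality for means belongs to the moment conditions of Fishburn [3] and O'Brien [7]. Recent treatments also derive it from asymptotes at infinity [5], [11, Lemma 1].

Our aim is to remove this analysis. Replacing the target $\eta$ by $1/t$ turns the inequality for means into a comparison of two derivatives at $t=0$. The semideviations are then compared by splitting the shortfall $(\mu_X-X)_+$ pointwise, before any expectation is taken.

The closest precedent for the second step is in Pichler [10, proof of Proposition 2.3]. To bound a risk measure from below, he shows by the triangle inequality that $s\mapsto s+\|(Z-s)_+\|$ is nondecreasing. Given the inequality for means, this implies the non-strict inequality for $\mu-\bar\delta^{(k)}$. We use the same device but retain an indicator function, which yields strictness in the same line. Similar elementary estimates underlie the coherence of mean–semideviation functionals [1]. Expressions of the form $\mathbb E(1-tZ)_+^k$, which we use in the first step, are familiar from work on buffered probabilities [6] and monotone Sharpe ratios [12]. The conclusions of this note are those of [9]; our contribution is their derivation.

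Section 2 contains the definitions and Sect. 3 the proof. Section 4 gives the graphical variant, and Sect. 5 deduces consistency and efficiency. Neither of these last two sections is needed for the main theorem.

## 2. Stochastic dominance

The distribution functions of a random variable $X$ are

$$F_X^{(1)}(\eta)=\mathbb P\{X\le\eta\},\qquad F_X^{(j+1)}(\eta)=\int_{-\infty}^{\eta}F_X^{(j)}(\xi)\,d\xi,\quad j=1,2,\dots \tag{1}$$

Dominance of degree $j$, written $X\succeq_{(j)}Y$, means that $F_X^{(j)}\le F_Y^{(j)}$ on $\mathbb R$. We write $X\succ_{(j)}Y$ if, in addition, $Y\succeq_{(j)}X$ fails.

The following reformulation is classical [2].

**Proposition 1.** *Let $k\ge1$ be an integer and $X,Y\in\mathcal L_k$. Then $X\succeq_{(k+1)}Y$ if and only if*

$$\mathbb E(\eta-X)_+^k\le\mathbb E(\eta-Y)_+^k\quad\text{for all }\eta\in\mathbb R. \tag{2}$$

*Proof.* Integrating $\eta\mapsto\mathbb 1_{x\le\eta}$ from $-\infty$, $k$ times, gives $(\eta-x)_+^k/k!$. By Tonelli's theorem, $F_X^{(k+1)}(\eta)=\mathbb E(\eta-X)_+^k/k!$, and likewise for $Y$. □

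## 3. Proof of the necessary conditions

For $X\in\mathcal L_k$ put $p_X=\mathbb P\{X<\mu_X\}$. We always have $p_X<1$, because $\mu_X-X$ has mean zero and so cannot be almost surely positive.

The theorem below is [9, Theorem 1] together with the refinement (3), which is noted there after Corollary 2 and in Fig. 4.

**Theorem 1.** *Let $k\ge1$ be an integer, $X,Y\in\mathcal L_k$, and $X\succeq_{(k+1)}Y$. Then $\mu_X\ge\mu_Y$ and*

$$\bar\delta_X^{(k)}\le\bar\delta_Y^{(k)}+p_X^{1/k}(\mu_X-\mu_Y). \tag{3}$$

*In particular,*

$$\mu_X-\bar\delta_X^{(k)}\ge\mu_Y-\bar\delta_Y^{(k)}, \tag{4}$$

*and (4) is strict if $\mu_X>\mu_Y$.*

*Proof. Step 1: the means.* For $Z\in\mathcal L_k$ and $t\ge0$ let

$$\varphi_Z(t)=\mathbb E(1-tZ)_+^k .$$

Then $\varphi_Z(0)=1$, and the right derivative at zero is $-k\mu_Z$. Differentiation under the expectation is justified by dominated convergence, since on $[0,1]$ the map $t\mapsto(1-tZ)_+^k$ has the integrable Lipschitz constant $k(1+|Z|)^k$.

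Taking $\eta=1/t$ in (2) and multiplying by $t^k$ gives $\varphi_X(t)\le\varphi_Y(t)$ for $t>0$. The two functions agree at zero, so their derivatives there satisfy $-k\mu_X\le-k\mu_Y$. Hence $\mu_X\ge\mu_Y$.

*Step 2: the semideviations.* We have, pointwise,

$$(\mu_X-X)_+\le(\mu_Y-X)_++(\mu_X-\mu_Y)\mathbb 1_{X<\mu_X},$$

because the left side equals $(\mu_Y-X)+(\mu_X-\mu_Y)$ if $X<\mu_X$, and vanishes otherwise. The triangle inequality, followed by (2) at $\eta=\mu_Y$, yields

$$\bar\delta_X^{(k)}\le\|(\mu_Y-X)_+\|_k+p_X^{1/k}(\mu_X-\mu_Y)\le\bar\delta_Y^{(k)}+p_X^{1/k}(\mu_X-\mu_Y).$$

This is (3). Since $p_X<1$, it implies (4), strictly if $\mu_X>\mu_Y$. □

*Remark 1.* If dominance of fractional degree is defined by (2), as in [9, Remark 1], the same proof works for every real $k\ge1$.

## 4. The reciprocal-target diagram

The functions of Step 1 carry enough information to replace Step 2 as well. This gives a proof of (4) and of its strictness, though not of (3), that uses no inequality for norms.

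Each $\varphi_Z$ is convex, because $u\mapsto u_+^k$ is convex. Its graph starts at height one, and its initial slope records the mean. If $\mu_Z>0$, the graph also records the semideviation:

$$\varphi_Z(1/\mu_Z)=\big(\bar\delta_Z^{(k)}/\mu_Z\big)^k. \tag{5}$$

Thus $\mu_Z-\bar\delta_Z^{(k)}$ is positive exactly when the graph is below height one at $t=1/\mu_Z$.

*Alternative to Step 2.* If $\mu_X=\mu_Y$, then (4) is (2) at the common mean. Let $\mu_X>\mu_Y$. Adding the same constant to $X$ and $Y$ affects neither the hypothesis nor the assertion, so we may assume that $\mu_Y-\bar\delta_Y^{(k)}=0$. Then $\mu_X>\mu_Y\ge0$.

There is a point $T>1/\mu_X$ with $\varphi_Y(T)=1$. If $\mu_Y>0$, take $T=1/\mu_Y$ and use (5). If $\mu_Y=\bar\delta_Y^{(k)}=0$, then $Y=0$ almost surely, and any $T>1/\mu_X$ will do.

The convex function $\varphi_X$ leaves height one with negative slope, and $\varphi_X(T)\le\varphi_Y(T)=1$. It is therefore strictly below one on $(0,T)$, and in particular at $1/\mu_X$. By (5),

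$$\mu_X-\bar\delta_X^{(k)}>0=\mu_Y-\bar\delta_Y^{(k)}. \qquad\square$$

## 5. Mean–semideviation models and stochastic efficiency

For completeness we deduce the consistency and efficiency results [9, Theorems 2 and 3]. Fix an integer $k\ge1$ and put

$$J_\lambda(X)=\mu_X-\lambda\bar\delta_X^{(k)}.$$

**Theorem 2.** *Let $X,Y\in\mathcal L_k$, $\lambda\in[0,1]$, and $X\succeq_{(j)}Y$ for some $j\in\{1,\dots,k+1\}$. Then $\mu_X\ge\mu_Y$ and $J_\lambda(X)\ge J_\lambda(Y)$. The second inequality is strict if the first one is.*

*Proof.* Repeated integration in (1) gives $X\succeq_{(k+1)}Y$. By Theorem 1, $\mu_X\ge\mu_Y$ and

$$J_\lambda(X)-J_\lambda(Y)\ge\big(1-\lambda p_X^{1/k}\big)(\mu_X-\mu_Y), \tag{6}$$

where the first factor on the right is positive. □

Inequality (6) holds for every $\lambda\ge0$. If $X$ is symmetric about its mean, then $p_X\le1/2$, so $J_\lambda(X)\ge J_\lambda(Y)$ for all $\lambda\in[0,2^{1/k}]$. This is the wider range of trade-offs found in [9] for symmetric distributions.

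**Theorem 3.** *Let $Q\subset\mathcal L_k$ and $\lambda\in(0,1]$, and suppose that $\widehat X$ is the only maximizer of $J_\lambda$ in $Q$. Then no $Z\in Q$ satisfies $Z\succ_{(j)}\widehat X$ with $1\le j\le k+1$.*

*Proof.* By Theorem 2, such a $Z$ would also be a maximizer. Then $Z=\widehat X$, which contradicts strict dominance. □

## 6. Conclusions

For outcomes in $\mathcal L_k$, the proof of Theorem 1 uses the dominance inequalities (2) in only two places. Large targets order the means, through a derivative at zero in the reciprocal variable. The single target $\eta=\mu_Y$ then gives the inequality for semideviations, its strict form and its quantitative refinement. Hölder's inequality, the comparison of distribution functions of different degrees, and the expansion at infinity are not needed.

## References

1. Fischer, T. (2003): Risk capital allocation by coherent risk measures based on one-sided moments. Insur. Math. Econ. **32**, 135–146
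2. Fishburn, P.C. (1980): Continua of stochastic dominance relations for unbounded probability distributions. J. Math. Econ. **7**, 271–285
3. Fishburn, P.C. (1980): Stochastic dominance and moments of distributions. Math. Oper. Res. **5**, 94–100
4. Gotoh, J., Konno, H. (2000): Third degree stochastic dominance and mean-risk analysis. Manage. Sci. **46**, 289–301
5. Guan, M., Zou, Z., Hu, T. (2026): Moment inequalities for higher-order (inverse) stochastic dominance. arXiv:2601.03541
6. Mafusalov, A., Uryasev, S. (2018): Buffered probability of exceedance: mathematical properties and optimization. SIAM J. Optim. **28**, 1077–1103
7. O'Brien, G.L. (1984): Stochastic dominance and moment inequalities. Math. Oper. Res. **9**, 475–477
8. Ogryczak, W., Ruszczyński, A. (1999): From stochastic dominance to mean–risk models: semideviations as risk measures. Eur. J. Oper. Res. **116**, 33–50
9. Ogryczak, W., Ruszczyński, A. (2001): On consistency of stochastic dominance and mean–semideviation models. Math. Program., Ser. B **89**, 217–232
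10. Pichler, A. (2024): Higher order measures of risk and stochastic dominance. arXiv:2402.15387
11. Wang, R., Wu, Q. (2025): The reference interval in higher-order stochastic dominance. arXiv:2411.15401
12. Zhitlukhin, M. (2019): Monotone Sharpe ratios and related measures of investment performance. In: 2017 MATRIX Annals. Springer, Cham
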